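# Unmixing Markov Chains from Short Trails: Sharp Identifiability and Guaranteed Spectral Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

How many Markov chains on $n$ states can be unmixed from short trails, and how many trails does it take? Gupta, Kumar and Vassilvitskii (2016) recover up to $n/2$ chains from the exact distribution of three-state trails, and leave the analysis of sampling noise open. We show that such trails generically identify $n-1$ chains, and fail to identify $n+1$. For trails of any fixed length $t\ge3$, the threshold is $(1-o(1))n^{t-2}$. We then analyze sampling noise for randomly perturbed and Dirichlet-distributed mixtures. Polynomially many three-state trails reveal the number of chains whenever it is at most $n$. They also yield all parameters in polynomial time for up to $(1/2-c)n$ chains, for any fixed $c>0$. At $n/2$ chains the exponent is $O(\log\log n)$. The main tool is a least singular value bound for a sparse, nearly square random matrix.

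## 1 Introduction

Deciding how many kinds of behavior are present in a collection of short sequences, and describing each kind, is a basic task in the analysis of browsing, listening and mobility data. A standard model draws each sequence, or *trail*, from one of $L$ unknown Markov chains on $n$ states. A long trail can often be assigned to its chain. A short one cannot, so the chains must be inferred from the distribution of trails. The shortest useful length is three, since any mixture of two-state trails can be produced by a single chain.

Our first result determines how many chains short trails can identify. A $t$-trail is a trail of $t$ states, and mixtures that differ only in the order of their chains count as equal.

**Proposition 1.1.** *Let $n\ge2$. The following hold for Lebesgue-almost every mixture of $L$ chains on $n$ states.*

*(a) If $L\le n-1$, no other mixture of at most $L$ chains has the same 3-trail distribution. If $L=n$, only finitely many do.*

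*(b) If $4\le t\le n$ and $L<(n-2)(n-3)\cdots(n-t+1)$, no other mixture of at most $L$ chains has the same $t$-trail distribution.*

*(c) If $t\ge3$ and $L>n^{t-2}$, a continuum of mixtures of $L$ chains have the same $t$-trail distribution.*

The product in (b) is at least $(1-t^2/(2n))\,n^{t-2}$, so (b) and (c) match asymptotically.

Our second result concerns finite samples. It applies to $\phi$-smooth mixtures (Section 2.3), a model that covers both small random perturbations of an arbitrary mixture and the uniform Dirichlet prior. For $L\le n/2$, set
$$
\gamma=\max\Big\{1-\frac{2L}{n},\ \frac1{2n}\Big\},\qquad D=1+\ln\big(1+\ln(1/\gamma)\big).
$$

**Proposition 1.2.** *There are an absolute constant $C$ and a procedure that takes $\phi$, $\delta\in(0,1)$ and $N$ independent 3-trails from a $\phi$-smooth mixture, and satisfies the following.*

*(a) If $L\le n$ and $N\ge(n\phi/\delta)^C$, it returns $L$ with probability at least $1-3\delta$.*

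*(b) If $L\le n/2$, $\epsilon\in(0,1)$ and $N\ge(n\phi/\delta)^{CD}\epsilon^{-2}$, it returns all starting and transition probabilities to within $\epsilon$, with probability at least $1-6\delta$.*

*Its running time is polynomial in $n$ and $N$.*

For $L\le0.499n$, say, $D$ is bounded by a constant. Throughout the range $L\le n/2$ it is $O(\log\log n)$. No separation, mixing-time or singular value assumption is made.

### 1.1 Limitations of existing approaches to unmixing

The closest work is that of Gupta et al. (2016). They factor one matrix for each middle state and glue the factors together by solving a linear system. The system must satisfy a rank condition, which forces $L\le n/2$. They leave open whether their condition is necessary for unique recovery, and how the method behaves under noise. Proposition 1.1 shows that recovery is generically unique throughout $n/2<L<n$, where the condition always fails. Proposition 1.2 supplies the noise analysis for a variant of their algorithm.

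Spaeh and Tsourakakis (2023) extend the method to disconnected chains and give a spectral criterion for choosing $L$. They bound the least nonzero singular value of the gluing system from *above*, in terms of the similarity of the chains. A sample complexity guarantee needs a bound from below. For chains with positive entries, their rank condition also forces $L\le n/2$.

Other methods address different regimes. Kausik et al. (2023) cluster trails that are longer than the mixing time. A mixture of chains is a hidden Markov model, but its transition matrix is reducible and its emissions are deterministic. It therefore falls outside the generic, random and smoothed hidden Markov models of Huang et al. (2016), Sharan et al. (2017) and Bhaskara et al. (2019). Splitting a trail at one state into a past and a future, in the manner of Allman et al. (2009), gives matrices of rank at most $n^{\lfloor(t-1)/2\rfloor}$. For $t\ge4$ this is far below the threshold in Proposition 1.1.

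### 1.2 Outline

Section 2 describes the model. Section 3 proves the singular value bounds, and Section 4 computes the dimension of the set of trail distributions. Section 5 gives the procedure and derives both propositions.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_k$ for the $k$th largest singular value, and $B^+$ for the pseudoinverse of $B$. The coordinate vector with index $a$ is $\mathbf e_a$. The falling factorial is $(m)_k=m(m-1)\cdots(m-k+1)$. A property is *generic* if it holds outside a proper algebraic subset.

## 2 Background

### 2.1 Mixtures of Markov chains

A mixture consists of row-stochastic $n\times n$ matrices $M^1,\dots,M^L$ and weights $s_i^\ell\ge0$ with $\sum_{\ell,i}s_i^\ell=1$. A trail is generated as follows.

1. Choose a chain $\ell$ and a first state $i$ with probability $s_i^\ell$.
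2. Take $t-1$ steps according to $M^\ell$.
3. Report the $t$ states, but not $\ell$.

The *pair table* of chain $\ell$ is $A^\ell_{ij}=s^\ell_iM^\ell_{ij}$. Its row sums give $s^\ell$, and when these are positive its normalized rows give $M^\ell$. We write $a_{ij}=(A^1_{ij},\dots,A^L_{ij})\in\mathbb R^L$.

### 2.2 Spectral properties of 3-trails

Let $O_j(i,k)$ be the probability of the trail $(i,j,k)$, and let $O$ be the whole array. Let $P_j$ be the $n\times L$ matrix with rows $a_{1j},\dots,a_{nj}$, and $Q_j$ the one with rows $a_{j1},\dots,a_{jn}$. With $S_j=\operatorname{diag}(s^1_j,\dots,s^L_j)$,
$$
O_j=P_jS_j^{-1}Q_j^\top. \tag{1}
$$
When $P_j$ and $Q_j$ have rank $L$, the matrix $O_j$ reveals $L$ and both of their column spaces.

Gupta et al. (2016) glue these spaces together. Suppose that column $j$ of a matrix $X$ equals $P_jy_j$ for every $j$, and row $i$ equals $(Q_iz_i)^\top$ for every $i$. Computing $X_{ij}$ in both ways gives
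$$
\langle a_{ij},\,y_j-z_i\rangle=0\quad\text{for all }i,j. \tag{2}
$$
If (2) forces all the $y_j$ and $z_i$ to coincide, then $X$ lies in the span of the pair tables, so that span can be computed. This requires $n^2\ge(2n-1)L$, which for integers means $L\le n/2$.

### 2.3 Assumptions

Proposition 1.2 uses the bounded-density form of smoothed analysis (Spielman and Teng, 2004; Beier and Vöcking, 2006).

**Definition 2.1.** A random mixture is *$\phi$-smooth* if $A^\ell_{ij}=G^\ell_{ij}/Z$, where the $G^\ell_{ij}$ are independent, take values in $[0,1]$ and have densities at most $\phi$, and $Z$ is their sum.

There are two main examples.

- **Perturbed mixtures.** Take arbitrary pair tables $\bar A$ and $\sigma\in(0,1]$. Let $G=(\bar A+\sigma U)/2$, where $U$ has independent uniform entries in $[0,1]$. Then $\phi=2/\sigma$.

- **The uniform prior.** Let $s$ and all transition rows be independent and uniform on their simplices, with $L\le n$. By the beta–gamma identities, we may take $A^\ell_{ij}\propto w^\ell_i\Gamma^\ell_{ij}$, with independent $\Gamma^\ell_{ij}\sim\mathrm{Exp}(1)$ and $w_i^\ell\sim\mathrm{Beta}(1,n-1)$. With probability at least $1-\delta$, all $w^\ell_i\ge\delta/(2n^3)$ and all $\Gamma^\ell_{ij}\le b:=\ln(2n^3/\delta)$. Conditionally on $w$ and this event, the variables $w^\ell_i\Gamma^\ell_{ij}/b$ are independent, and the mixture is $\phi$-smooth with $\phi=4bn^3/\delta$.

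## 3 Singular Value Bounds

In this section the mixture is $\phi$-smooth and $L\le n$. Put $g_{ij}=Za_{ij}$, so that $\|g_{ij}\|\le\sqrt n$ and $Z\le n^3$.

**Fact 3.1.** *Let $g$ have at most $n$ independent coordinates, each with density at most $\phi$. If $x$ is a unit vector independent of $g$, then $\mathbf P(|\langle g,x\rangle|\le\eta)\le2\sqrt n\,\phi\eta$.*

To see this, condition on $x$ and on all coordinates of $g$ except one where $|x_k|\ge n^{-1/2}$.

### 3.1 Singular value bounds for a single state

We use the negative second moment identity (Tao et al., 2010, Lemma A.4). If $B$ has full column rank and $d_\ell$ is the distance from column $\ell$ to the span of the others, then $\sum_\ell\sigma_\ell(B)^{-2}=\sum_\ell d_\ell^{-2}$. Gutiérrez (2013) combines this identity with the gamma representation of Dirichlet vectors to count topics. The next lemma uses the same argument to count chains.

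**Lemma 3.2.** *With probability at least $1-2\delta$, $\ \sigma_L(O_1)\ge\tau:=\delta^2/(4n^8\phi^2)$.*

*Proof.* For each column of $ZP_1$, apply Fact 3.1 to a unit vector orthogonal to the other columns. With probability at least $1-\delta$, all the distances $d_\ell$ are at least $\delta/(2n^{3/2}\phi)$. The identity then gives $\sigma_L(ZP_1)\ge\delta/(2n^2\phi)$. The same holds for $ZQ_1$. Finally, $O_1=Z^{-1}(ZP_1)(ZS_1)^{-1}(ZQ_1)^\top$ and $\|ZS_1\|\le n$. ∎

Regard the pairs $e=(i,j)$ as the edges of the complete bipartite graph $K_{n,n}$.

**Lemma 3.3.** *Let $L\le n/2$ and $\eta_0=\delta^4/(10^7n^3\phi^3)$. With probability at least $1-\delta$, every set $J$ of at least $3n/4$ edges at a common vertex satisfies*
$$
\sum_{e\in J}\langle g_e,x\rangle^2\ge\eta_0^2\|x\|^2\quad\text{for all }x\in\mathbb R^L.
$$

*Proof.* Take an $(\eta_0/\sqrt n)$-net of the unit sphere of size at most $(3\sqrt n/\eta_0)^{n/2}$. If the claim fails for $J$, some net point $x$ has $|\langle g_e,x\rangle|\le2\eta_0$ for every $e\in J$. By independence, Fact 3.1 and a union bound, this has probability at most
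$$
2n\cdot2^n(3\sqrt n/\eta_0)^{n/2}(4\sqrt n\phi\eta_0)^{3n/4}
=2n\big(9216\,n^{5/2}\phi^3\eta_0\big)^{n/4}\le2n(\delta/4)^n\le\delta.\qquad∎
$$

### 3.2 Singular value bounds for the gluing system

Let $u$ assign a vector in $\mathbb R^L$ to each vertex of $K_{n,n}$, with values $z_i$ on the left and $y_j$ on the right. For $e=(i,j)$, define
$$
\nabla_eu=y_j-z_i,\qquad (Tu)_e=\langle g_e,\nabla_eu\rangle.
$$

**Theorem 3.4.** *Let $L\le n/2$. With probability at least $1-2\delta$, the conclusion of Lemma 3.3 holds and*
$$
\max_e\|\nabla_eu\|\le(n\phi/\delta)^{O(D)}\,\|Tu\|\quad\text{for all }u.
$$

Matrices of this form occur in rigidity theory, where their generic rank is found by packing spanning trees (Tay, 1984; White and Whiteley, 1987). We need a quantitative form of that count. When $L=n/2$, the matrix $T$ is square, and only $n$ of the $n^2$ entries in each row are nonzero. Fact 3.1 alone does not control the distance from a row to the others, because the relevant normal vector may be very small on those entries.

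Let $\Pi$ be the projector onto the orthogonal complement of the range of $T$, and set
$$
\rho_e=\|\Pi\mathbf e_e\|=\min_u\|Tu-\mathbf e_e\|.
$$
Let $u^e$ attain this minimum. The number $\rho_e$ measures how redundant equation $e$ is. We first show that redundant edges hold their endpoints together, and then that most edges are redundant.

**Lemma 3.5.** *Let $K=2n^5\phi/\delta$. With probability at least $1-\delta$:*

*(i) $\rho_e\|\nabla_eu\|\le K\|Tu\|$ for all $e$ and $u$;*

*(ii) $\rho_e\|\nabla_eu^f\|\le4K\rho_f$ for all $e\ne f$.*

*Proof.* Let $T_e$ be $T$ with row $e$ deleted, and let
$$\beta_e=\sup\{\|\nabla_eu\|:\|T_eu\|\le1\}.$$
If $\beta_e<\infty$, let $w^e$ attain the supremum. Otherwise choose $w^e\in\ker T_e$ with $\nabla_ew^e\ne0$. For $f\ne e$, let $w^{e,f}$ minimize $\|T_eu-\mathbf e_f\|$.

Make all these choices as measurable functions of $T_e$, so that they are independent of $g_e$. By Fact 3.1 and a union bound over $n^4$ cases, with probability at least $1-\delta$,
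$$
\|\nabla_ew\|\le K\,|(Tw)_e|\quad\text{for all }e\text{ and all }w\in\{w^e\}\cup\{w^{e,f}:f\ne e\}. \tag{3}
$$

If $\beta_e=\infty$, then $Tw^e$ is a nonzero multiple of $\mathbf e_e$, so $\rho_e=0$. Otherwise $Tw^e=x\mathbf e_e+h$ with $|x|\ge\beta_e/K$ and $\|h\|\le1$. Applying $\Pi$ gives $|x|\rho_e\le1$, and hence $\rho_e\beta_e\le K$. In both cases
$$
\rho_e\|\nabla_eu\|\le K\|T_eu\|\quad\text{for all }u, \tag{4}
$$
which implies (i).

For (ii), let $w=w^{e,f}$. Deleting a row cannot increase a residual, so both $T_eu^f$ and $T_ew$ lie within $\rho_f$ of $\mathbf e_f$. By (4),
$$\rho_e\|\nabla_e(u^f-w)\|\le2K\rho_f.$$
Also $Tw=\mathbf e_f+(Tw)_e\mathbf e_e+h$ with $\|h\|\le\rho_f$. Applying $\Pi$ gives $\rho_e|(Tw)_e|\le2\rho_f$, so (3) yields $\rho_e\|\nabla_ew\|\le2K\rho_f$. Adding the two bounds proves (ii). ∎

For $0<r\le1$, let $E(r)=\{e:\rho_e\ge r\}$. Let $c(r)$ be the number of connected components of the graph with edge set $E(r)$ on all $2n$ vertices.

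**Lemma 3.6.** *Let $\Lambda=20Kn^4$. On the event of Lemma 3.5, for every $r\in(0,1]$,*
$$
n^2-|E(r/\Lambda)|\le L\,\big(c(r)-1\big).
$$

*Proof.* Let $f\notin E(r/\Lambda)$. Lemma 3.5(ii) gives $\|\nabla_eu^f\|\le4K/\Lambda$ for all $e\in E(r)$. Choose a root in each component of $E(r)$, and form $\bar u^f$ by giving each vertex the value of $u^f$ at its root.

Each value moves by at most $8nK/\Lambda$. Each of the $n^2$ coordinates of $Tu^f$ therefore moves by at most $16n^{3/2}K/\Lambda$, and
$$
\|T\bar u^f-\mathbf e_f\|\le\frac{1+16n^{5/2}K}{\Lambda}<\frac1n .
$$
There are at most $n^2$ such edges $f$. The matrix with columns $T\bar u^f$ thus differs from one with orthonormal columns by less than $1$ in Frobenius norm, so its columns are linearly independent.

The assignments that are constant on components form a space of dimension $Lc(r)$, and $T$ annihilates the $L$-dimensional subspace of globally constant ones. So there are at most $L(c(r)-1)$ columns. ∎

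*Proof of Theorem 3.4.* Work on the events of Lemmas 3.3 and 3.5. Define
$$
d(r)=\frac{|E(r)|}{n^2},\qquad \nu(r)=\frac{2n-c(r)+1}{2n}\ge\frac1{2n}.
$$
Choose one vertex in each component of $E(r)$ and merge the chosen vertices. The result is a simple bipartite graph on $2n\nu(r)$ vertices, so it has at most $n^2\nu(r)^2$ edges. Hence $\nu(r)\ge\sqrt{d(r)}$. Since $2L/n\le1$, Lemma 3.6 gives
$$
d(r/\Lambda)\ge1-\frac{2L}n\big(1-\nu(r)\big)\ge\max\Big\{1-\frac{2L}n,\ \nu(r)\Big\}\ge\max\big\{\gamma,\sqrt{d(r)}\big\}.
$$
By induction, $d(\Lambda^{-1-k})\ge\gamma^{2^{-k}}$. Take the least $k\ge0$ with $2^k\ge16\ln(1/\gamma)$, so that $k=O(D)$. For $r=\Lambda^{-1-k}$ we have $d(r)\ge15/16$.

At this density, at least $7n/8$ left vertices have degree greater than $n/2$ in $E(r)$. Any two of them share a neighbor, and one of them has degree at least $15n/16$. So one component contains at least $7n/8$ vertices on each side.

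Now suppose $\|Tu\|\le1$. By Lemma 3.5(i), all values of $u$ on this component lie within $\Delta=2nK/r$ of a single vector $u_0$. Let $v$ be any vertex, and let $J$ be the set of edges of $K_{n,n}$ from $v$ into the component. Then $|J|\ge3n/4$, and Lemma 3.3 gives
$$
\eta_0\|u_v-u_0\|\le\Big(\sum_{e\in J}\langle g_e,u_v-u_0\rangle^2\Big)^{1/2}\le1+n\Delta.
$$
Therefore $\max_e\|\nabla_eu\|\le2(1+n\Delta)/\eta_0=(n\phi/\delta)^{O(D)}$. The theorem follows by scaling. ∎

### 3.3 Sample concentration

**Lemma 3.7.** *The empirical distribution $\hat O$ of $N$ independent trails satisfies $\|\hat O-O\|_F<(N\delta)^{-1/2}$ with probability at least $1-\delta$.*

*Proof.* Summing the variances of the entries gives $\mathbf E\|\hat O-O\|_F^2\le1/N$. Apply Markov's inequality. ∎

## 4 Dimension Bounds

We next show that the trail distribution has as many degrees of freedom as the mixture has parameters. It is convenient to drop stochasticity for now.

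A *free chain* on a finite set $V$ is any pair $(s,M)\in\mathbb C^V\times\mathbb C^{V\times V}$. It gives a word $w=(w_1,\dots,w_k)$ the weight
$$\mu(w)=s_{w_1}M_{w_1w_2}\cdots M_{w_{k-1}w_k}.$$
A tuple of free chains is *$t$-regular* if the map
$$
(s^\ell,M^\ell)_\ell\ \longmapsto\ \Big(\sum_\ell\mu^\ell(w)\Big)_{1\le|w|\le t}
$$
has injective differential at that tuple. Regularity passes to subtuples. If it holds at one point of an affine family, it holds generically in that family. In the proofs below, dots denote a variation in the kernel of the differential.

### 4.1 Trails of length three

**Lemma 4.1.** *Index $|V|$ chains by the elements of $V$, and let $s^a=\mathbf e_a$. Suppose all transition entries are nonzero. Suppose also that, for each $a$, the rows $M^\ell_{a\cdot}$, $\ell\in V$, are linearly independent and $M^\ell_{aa}\ne M^a_{aa}$ for $\ell\ne a$. Then the tuple is 3-regular.*

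*Proof.* Fix $a$, and write $M=M^a$ and $x_\ell=\dot s^\ell_a$. Since $s_a^\ell=0$ for $\ell\ne a$, the equations for words beginning with $a$ involve only $x$ and $\dot M$. The words $(a)$, $(a,k)$ and $(a,a,k)$ give
$$
\sum_\ell x_\ell=0,\qquad \dot M_{ak}=-\sum_\ell x_\ell M^\ell_{ak},\qquad
\dot M_{aa}M_{ak}+M_{aa}\dot M_{ak}+\sum_\ell x_\ell M^\ell_{aa}M^\ell_{ak}=0.
$$
Substituting the first two equations into the third yields
$$
\sum_{\ell\ne a}x_\ell\,(M^\ell_{aa}-M_{aa})(M^\ell_{ak}-M_{ak})=0\quad\text{for all }k.
$$
The hypotheses force $x_\ell=0$ for $\ell\ne a$. Hence $x=0$ and $\dot M_{a\cdot}=0$. The word $(a,j,k)$ now gives $M_{aj}\dot M_{jk}=0$, so $\dot M=0$. ∎

### 4.2 Longer trails

**Lemma 4.2.** *Let $t\ge3$, $|V|=m\ge t-1$ and $*\in V$. There is a $t$-regular tuple of $(m-1)_{t-2}$ free chains, all with $s_*=0$.*

*Proof.* For $t=3$, delete chain $*$ from the tuple in Lemma 4.1. For $t\ge4$ we use induction and two elementary facts.

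- If all letters of a word except possibly the last are distinct, its first letter and its transition monomial determine it.
- Evaluating $q$ distinct monomials at $q$ independent generic points gives a nonsingular matrix.

For each $a\ne*$, take a group of $q=(m-2)_{t-3}$ chains with $s=\mathbf e_a$ and $M_{a*}=0$. Choose all their other transition entries generically. This gives $(m-1)_{t-2}$ chains.

*Separating the groups.* Fix $i\in V$. Consider the words $(i,*,w)$, where $w$ has $t-2$ distinct letters from $V\setminus\{*\}$. Every chain has $s_iM_{i*}=0$, so these words give
$$
\sum_\ell\big(\dot s^\ell_iM^\ell_{i*}+s^\ell_i\dot M^\ell_{i*}\big)\,M^\ell_{*w_1}M^\ell_{w_1w_2}\cdots M^\ell_{w_{t-3}w_{t-2}}=0.
$$
There are as many words as chains. The monomials are distinct and avoid column $*$, so every term in parentheses vanishes. For a chain in group $a$, this gives $\dot s_i=0$ whenever $i\ne a$. Consequently, the equations for words beginning with $a$ involve only group $a$.

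*Applying the induction.* Fix $a$ and put $V'=V\setminus\{a\}$. The weights of the words $(a,w)$, with $w$ over $V'$, are those of free chains on $V'$ with starting weights $s'_j=s_aM_{aj}$. These $q$ chains are generic subject to $s'_*=0$, so they are $(t-1)$-regular. Hence $\dot s'=0$ and $\dot M_{jk}=0$ for $j,k\in V'$. In particular, each chain in the group has $\dot\mu(a,w)=0$ for every nonempty word $w$ over $V'$.

*The remaining entries.* Let $w$ range over the $q$ words of $t-3$ distinct letters from $V\setminus\{a,*\}$. By the two facts, the $q\times q$ matrices $(\mu^\ell(a,w))_{w,\ell}$ and, for each $j\in V'$, $(\mu^\ell(a,w,j))_{w,\ell}$ are nonsingular. We use three identities in turn.

1. For $j\in V'$, $\ \mu(a,w,j,a)=\mu(a,w,j)M_{ja}$. This gives $\dot M_{ja}=0$.
2. Next, $\mu(a,a,w)=\mu(a,w)M_{aa}$. This gives $\dot M_{aa}=0$.
3. For a fixed $j\notin\{a,*\}$, $\ \mu(a,j,a,w)=\mu(a,w)\,s'_jM_{ja}/s_a$. This gives $\dot s_a=0$.

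All these words have length at most $t$. Finally, $\dot s'=0$ and $\dot s_a=0$ imply $\dot M_{aj}=0$ for $j\in V'$. ∎

Let $\Theta$ be the complex affine space of pairs $(s,M)$ on $[n]$ in which each row of $M$ sums to one. Its dimension is $n^2$. Let $\psi_t(s,M)=(\mu(w))_{w\in[n]^t}$. Put $L_3=n$, and $L_t=(n-2)_{t-2}$ for $4\le t\le n$.

**Corollary 4.3.** *For $L\le L_t$, the map $(\theta^1,\dots,\theta^L)\mapsto\sum_\ell\psi_t(\theta^\ell)$ on $\Theta^L$ has injective differential at a generic point.*

*Proof.* On $\Theta$, the weights of shorter words are marginals of $\psi_t$. A kernel vector therefore annihilates all words of length at most $t$.

For $t=3$, apply Lemma 4.1 to generic stochastic matrices. For $t\ge4$, delete a state $b$. The restriction maps $\Theta$ onto the free chains on $[n]\setminus\{b\}$. By Lemma 4.2, a generic tuple restricts to a $t$-regular tuple for every $b$. Each coordinate $s_i$ or $M_{ij}$ survives some deletion, so its variation is zero. ∎

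## 5 Applications

### 5.1 Estimating the number of chains and their parameters

The procedure follows the factor-and-glue plan of Gupta et al. (2016).

1. Let $\hat L$ be the number of singular values of $\hat O_1$ above $\tau/2$. Let $\tilde O_j$ be a best rank-$\hat L$ approximation of $\hat O_j$, and let $U_j$ and $V_j$ project onto its column and row spaces.
2. Form the linear map $\mathcal F(X)=\big((I-U_j)X\mathbf e_j,\ (I-V_j)X^\top\mathbf e_j\big)_{j\in[n]}$ on $n\times n$ matrices. Let $X^1,\dots,X^{\hat L}$ be orthonormal right singular vectors for its $\hat L$ smallest singular values.
3. For $j=1,2$, let $H_j$ be the symmetric part of the matrix $\big(\mathbf e_j^\top X^a\tilde O_j^+X^b\mathbf e_j\big)_{a,b}$.
4. Compute orthonormal eigenvectors $w_\ell$ of $H_2^{-1/2}H_1H_2^{-1/2}$, and set $B^\ell=\sum_a(H_2^{-1/2}w_\ell)_aX^a$.
5. Fit $\sum_\ell x_\ell B^\ell$ by least squares to the empirical distribution of the first two states. Return $\hat L$, and the row sums and normalized rows of each $\hat A^\ell=x_\ell B^\ell$.

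**Lemma 5.1.** *Let $\kappa\ge n$, and suppose that:*

- *(C1) $\sigma_L(P_j),\sigma_L(Q_j)\ge1/\kappa$ for all $j$;*
- *(C2) $\max_{i,j}\|y_j-z_i\|\le\kappa\big(\sum_{i,j}\langle a_{ij},y_j-z_i\rangle^2\big)^{1/2}$ for all $y,z$;*
- *(C3) the ratios $s_1^\ell/s_2^\ell$ differ pairwise by at least $1/\kappa$.*

*There is an absolute constant $C'$ such that, if $\hat L=L$ and $\eta=\|\hat O-O\|_F\le\kappa^{-C'}$, then every returned parameter has error at most $\kappa^{C'}\eta$, up to relabeling.*

*Proof.* First run the procedure on exact data. By (C1), each $s_j^\ell$ lies in $[1/\kappa,1]$, because it is the sum of a nonnegative column of $Q_j$. By (1), $O_j$ has rank $L$ and $\sigma_L(O_j)\ge\kappa^{-2}$.

Every $A^\ell$ lies in $\ker\mathcal F$. Conversely, suppose $\|\mathcal F(X)\|=\zeta$. Write $U_jX\mathbf e_j=P_jy_j$ and $V_iX^\top\mathbf e_i=Q_iz_i$. The matrices $(\langle a_{ij},y_j\rangle)_{ij}$ and $(\langle a_{ij},z_i\rangle)_{ij}$ are both within $\zeta$ of $X$ in Frobenius norm. By (C2), $\|y_j-z_1\|\le2\kappa\zeta$ for all $j$. Since $\sum_{i,j}\|a_{ij}\|^2\le1$,
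$$
\Big\|X-\sum_\ell(z_1)_\ell A^\ell\Big\|_F\le3\kappa\zeta.
$$
Thus $\ker\mathcal F$ is the span of the pair tables, and all nonzero singular values of $\mathcal F$ are at least $1/(3\kappa)$.

Write an arbitrary orthonormal basis of this kernel as $X^a=\sum_\ell R_{\ell a}A^\ell$. The $n^2\times L$ matrix of pair tables has singular values in $[1/\kappa,1]$, so those of $R$ lie in $[1,\kappa]$. Equation (1) gives $Q_j^\top O_j^+P_j=S_j$, and hence
$$
H_j=R^\top S_jR,\qquad \kappa^{-1}I\preceq H_j\preceq\kappa^2I.
$$
The eigenvalues in Step 4 are therefore the ratios in (C3), and $B^\ell=\pm(s_2^\ell)^{-1/2}A^\ell$. The design matrix in Step 5 has singular values in $[1/\kappa,\sqrt\kappa]$. Its target is $\sum_\ell A^\ell$, so the output is exact.

For noisy data we use the standard perturbation bounds (Stewart and Sun, 1990). A singular subspace or symmetric eigenspace with gap $g$ moves by $O(\xi/g)$ under a perturbation of norm $\xi\le g/4$. Inverse square roots and fixed-rank pseudoinverses are locally Lipschitz, with constants polynomial in the inverse of the least nonzero singular value.

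All the norms, inverse gaps and inverse singular values above are $\kappa^{O(1)}$. In particular, the computed basis in Step 2 is within $\kappa^{O(1)}\eta$ of some exact orthonormal basis of the kernel. Compare the remaining steps with the exact run on that basis. Each of these finitely many stages multiplies the error by $\kappa^{O(1)}$, as does the final division by $s_i^\ell\ge1/\kappa$. ∎

*Proof of Proposition 1.2.* The matrix $O_1$ has rank at most $L$. By Lemmas 3.2 and 3.7 and Weyl's inequality, $\hat L=L$ with probability at least $1-3\delta$ once $N\ge4/(\delta\tau^2)$. This proves (a).

For (b), Lemma 3.3 and Theorem 3.4 give (C1) and (C2) with $\kappa=(n\phi/\delta)^{O(D)}$, since $Z\le n^3$. They fail with total probability at most $2\delta$.

To check (C3), condition on every variable except $G^\ell_{11}$. The ratio
$$s_1^\ell/s_2^\ell=\sum_kG^\ell_{1k}\Big/\sum_kG^\ell_{2k}$$
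then has density at most $n\phi$, and the other ratios are fixed. So all gaps are at least $\delta/(n^3\phi)$ with probability at least $1-\delta$. Lemmas 3.7 and 5.1 complete the proof. ∎

### 5.2 Identifiability from short trails

To pass from dimensions to uniqueness, we use the following result.

**Theorem 5.2** (Massarenti and Mella, 2024, Theorem 1.5). *Let $\mathcal X\subset\mathbb P^p$ be an irreducible complex projective variety of dimension $d$, contained in no hyperplane. Suppose that $(L+1)d+L\le p$, and that the secant variety of spans of $L+1$ points has dimension $(L+1)d+L$. Suppose also that the Gauss map, which sends a smooth point to its tangent space, is generically finite. Then $\mathcal X$ is $L$-identifiable: a generic sum of $L$ points of the cone over $\mathcal X$ determines its summands up to order.*

*Proof of Proposition 1.1.* The Zariski closure of $\psi_t(\Theta)$ is an irreducible cone, of dimension $n^2$ by Corollary 4.3. Let $\mathcal X$ be its projectivization, viewed inside its linear span, so that $d=n^2-1$. If $L+1\le L_t$, Corollary 4.3 shows that the secant variety has dimension $(L+1)n^2-1=(L+1)d+L$. This also gives $(L+1)d+L\le p$.

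We next check the Gauss map. Near a generic point, use the pair table $A$ as coordinates. Marginalizing $\psi_t$ to its first two states returns $A$. The tangent space therefore determines the differential of $\psi_t$, as the inverse of this marginalization on that space. It then also determines the differential of $\psi_3$, whose entries are $A_{ij}A_{jk}/s_j$. For $i\ne j$,
$$
\frac{\partial\psi_3(i,j,k)}{\partial A_{ij}}=M_{jk},\qquad
\frac{\partial\psi_3(i,j,k)}{\partial A_{jk}}=\frac{s_i}{s_j}M_{ij}(1-M_{jk}).
$$
These determine $M$, and $s$ up to scale. The Gauss map is thus generically injective.

By Theorem 5.2, a generic sum of $L<L_t$ terms determines its summands, and hence their pair tables. It is not a sum of fewer terms, since such sums form a set of smaller dimension. The exceptional parameters lie in a proper algebraic subset of $\Theta^L$, whose real points have measure zero. Uniqueness is unaffected by scaling all weights together, so this remains true under the normalization $\sum s_i^\ell=1$. This proves (b) and the first claim of (a).

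For $t=3$ and $L=n$, Corollary 4.3 shows that the sum map from $n$ copies of the cone has an image of the same dimension as its domain. Its generic fibers are finite, which completes (a).

For (c), there are $Ln^2-1>n^t-1$ real parameters. Outside a null set, the map to trail distributions has locally constant rank. By the constant rank theorem, its fibers there have positive dimension. ∎

## 6 Conclusions and Further Work

Three-state trails identify almost twice as many chains as the known rank condition allows, and trails of fixed length $t$ identify asymptotically as many as parameter counting permits. For smooth mixtures, the spectral method has a sample complexity bound that involves no unknown condition number.

Three questions remain. For $n/2<L<n$, we count the chains efficiently and prove that they are identifiable, but we give neither an efficient algorithm nor a polynomial sample bound for their parameters. At $L=n$, we prove only that there are finitely many solutions. At $L=n/2$, we do not know whether the factor $\log\log n$ in the exponent is necessary.
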